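# Higher-Order Parameter Lifting for Markov Models

Claude

*Autonomous unpublished manuscript*

### Reusing the Lifted Model to Bound Its Own Error

**Abstract.** Parameter lifting verifies a parametric Markov model on a region of parameter values by analysing a parameter-free abstraction. Its error is in general linear in the width $\delta$ of the region. This paper shows that the same abstraction can remove the leading part of its own error. We treat unbounded reachability under the assumptions of the original method: the model is locally monotone, and the region is closed, rectangular and graph preserving. For Markov chains, $k$ rounds of expected-reward queries give sound polynomial bounds with relative error $O(\delta^{k+1})$. These bounds converge geometrically without any splitting of the region. For Markov decision processes, we obtain sound bounds with relative error $O(\delta^2)$ under both demonic and angelic non-determinism. For a fixed number $d$ of parameters and transition probabilities that are constants, $p$ or $1-p$, relative precision $\varepsilon$ then takes time $\varepsilon^{-d/2}$ times a polynomial, whereas parameter lifting can need $\Omega(\varepsilon^{-d})$ regions. Under the strong exponential time hypothesis, no algorithm for these decision processes has a smaller exponent.

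**Keywords:** Model Checking · Parameter Synthesis · Markov Chains · Markov Decision Processes · Abstraction

## 1 Introduction

**Uncertain probabilities.** The failure rates and loss ratios in a probabilistic model are rarely known exactly. Parametric Markov chains (pMCs) and parametric Markov decision processes (pMDPs) keep such quantities symbolic. One then asks whether a specification holds for all parameter values in a region. The question is hard because one parameter may influence many states in conflicting ways.

**Parameter lifting.** Quatmann et al. [26] and Junges et al. [14] avoid these conflicts by letting each state choose its own extremal parameter values. The result is a parameter-free model. The central theorems of [14, Sections 7 and 8] state that a reachability specification which holds in this model holds on the entire region. The converse fails, and inconclusive regions have to be split.

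**Example 1.** Consider the running pMC of [14]. State $s_0$ moves to $s_1$ with probability $p$ and otherwise to $s_2$. State $s_1$ moves to $s_2$ with probability $q$ and otherwise to the target. State $s_2$ moves to $s_1$ with probability $q$ and otherwise to a sink. On $[1/10,4/5]\times[2/5,7/10]$, the largest reachability probability is $22/35\approx0.629$. Parameter lifting yields the upper bound $47/60\approx0.783$.

### 1.1 Problem statements

We study how accurate a sound analysis can be, first on one region and then with splitting.

> **The bounding problem.** Given a parametric model and a region, compute sound bounds on the reachability probability, with a guaranteed error, without splitting the region.

> **The approximate verification problem.** Given in addition $\varepsilon>0$, compute the extremal reachability probability over the region up to relative error $\varepsilon$.

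**Example 2.** Let a pMC choose uniformly among $2d$ states, which reach the target with probabilities $p_1,1-p_1,\dots,p_d,1-p_d$. Its reachability probability is $1/2$. On a box with side lengths $\delta_i$, parameter lifting yields $1/2+\sum_i\delta_i/(2d)$. Relative error $\varepsilon$ requires $\sum_i\delta_i\le d\varepsilon$, so the box has volume at most $\varepsilon^d$. Covering $[1/4,3/4]^d$ thus takes at least $(2\varepsilon)^{-d}$ boxes. The interval abstraction of generalised parameter lifting [12], applied to this model, gives the same bounds.

### 1.2 Solution approaches

Insert the values of the lifted model into the Bellman equations of an instantiation. The equations then hold up to a non-negative *slack*, and the lifting error is the expected total slack. We treat the slack as a reward and analyse it in the lifted model. This discards the parameter dependencies in the transitions but retains them in the rewards. The error is thereby determined up to a factor $K\ge1$, the *distortion* of the region, and can be subtracted.

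### 1.3 Overview of the paper

Section 2 fixes the setting, and Section 3 analyses the lifting error. Sections 4 and 5 treat the bounding problem for pMCs and pMDPs. Section 6 treats approximate verification, and Section 7 gives matching lower bounds. Sections 8 and 9 discuss related and future work.

### 1.4 Contributions of this paper

The first three results hold for unbounded reachability under the assumptions of [14], recalled as Assumption 1. On subregions of width $\delta$ of a fixed such region, $K-1=O(\delta)$. The distortion does not involve the expected length of a run.

- **pMCs (Theorem 1).** Each round of queries to the unchanged lifted model reduces the error to at most $1-1/K$ times its previous value. For strict thresholds, the soundness implication of [14] becomes an equivalence.
- **Demonic pMDPs (Theorem 2).** With $2^d$ additional queries, where $d$ is the number of parameters, the error is at most $1-1/K$ times that of parameter lifting. The relative error is at most $(K-1)^2$.
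- **Angelic pMDPs (Theorem 3).** One additional linear program gives relative error $O(\delta^2)$. For affine transition probabilities this takes polynomial time, even if $d$ is part of the input.
- **The optimal exponent (Theorems 4 and 5).** For fixed $d$, pMDPs whose transition probabilities are constants, $p_i$ or $1-p_i$ can be approximately verified on closed boxes in $(0,1)^d$ in time $\varepsilon^{-d/2}$ times a polynomial. Under the strong exponential time hypothesis, this exponent is optimal for both kinds of non-determinism.

To our knowledge, no earlier variant of parameter lifting has a guaranteed error beyond first order, and the optimal exponent was not known.

## 2 Preliminaries

### 2.1 Models and regions

A pMDP $\mathcal M$ has a finite state set $S$, an initial state $s_I$, a target set $T$, and finitely many actions per state. Its transition probabilities $\mathcal P(s,\alpha,t)$ are rational functions over $\mathbb Q$ in parameters $p_1,\dots,p_d$. A pMC has one action per state. We write $h[u]$ for the value of a function $h$ at $u\in\mathbb R^d$.

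A region is *graph preserving* if each of its points yields an MDP in which all transitions with $\mathcal P(s,\alpha,t)\not\equiv0$ have positive probability. Strategies are memoryless and deterministic, which suffices for all objectives below [25].

**Assumption 1.**

1. The region $R=\prod_i[a_i,b_i]$ has rational bounds $a_i<b_i$ and is graph preserving.
2. The model is *locally monotone*: $\mathcal P(s,\alpha,t)=f(s,\alpha,t)/g(s,\alpha)$ for multilinear polynomials $f$ and $g$, where $g$ has no zero in $R$.

We choose signs so that $g>0$ on $R$. Then each $f(s,\alpha,t)$ is identically zero or positive on $R$, and $g(s,\alpha)=\sum_tf(s,\alpha,t)$. The model is *affine* if every $f$ has total degree at most one. The *width* of $R$ is $\max_i(b_i-a_i)$.

Put $\theta_i=(u_i-a_i)/(b_i-a_i)$. In these coordinates, the vertices of $R$ are the points $v\in\{0,1\}^d$. Every multilinear polynomial $h$ satisfies

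$$h[u]=\sum_v w_v(u)\,h[v],\qquad w_v(u)=\prod_i\theta_i^{v_i}(1-\theta_i)^{1-v_i}.\tag{1}$$

A *mixture* is any probability distribution $w$ on the vertices. We write $h[w]=\sum_vw_vh[v]$ and denote the mean of $w$ by $\bar w\in R$. By (1), an instantiation $u\in R$ can be identified with the mixture $w(u)$.

### 2.2 Demonic and angelic values

Fix $\mathrm{opt}\in\{\max,\min\}$. Let $\chi=1$ for $\max$ and $\chi=-1$ for $\min$, and write $x\preceq y$ if $\chi(y-x)\ge0$. Let $F(u)$ be the probability of reaching $T$ from $s_I$ at instantiation $u$, optimised over all strategies in direction $\mathrm{opt}$. The function $F$ is continuous on $R$. Its $\preceq$-greatest value is denoted by $F_{\rm dem}$, and its $\preceq$-least value by $F_{\rm ang}$.

A region satisfies a specification *demonically* if at each of its points all strategies satisfy it. It does so *angelically* if at each point some strategy satisfies it. The two values decide these relations as follows, and likewise for strict thresholds.

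| Specification | Demonic | Angelic |
|---|---|---|
| $\mathbb P_{\le\lambda}(\lozenge T)$ | $F_{\rm dem}\le\lambda$ with $\mathrm{opt}=\max$ | $F_{\rm ang}\le\lambda$ with $\mathrm{opt}=\min$ |
| $\mathbb P_{\ge\lambda}(\lozenge T)$ | $F_{\rm dem}\ge\lambda$ with $\mathrm{opt}=\min$ | $F_{\rm ang}\ge\lambda$ with $\mathrm{opt}=\max$ |

A bound $B$ is therefore sound for the demonic relation if $F_{\rm dem}\preceq B$, and for the angelic relation if $B\preceq F_{\rm ang}$.

### 2.3 Parameter lifting

The *lifted MDP* has state set $S$. For each action $\alpha$ of $s$ and each vertex $v$, it has an action $(\alpha,v)$ with distribution $\mathcal P(s,\alpha,\cdot)[v]$. Duplicate actions may be merged. This is the substitution of [14] with the two players cooperating.

Let $z(s)$ be the optimal probability, in direction $\mathrm{opt}$, of reaching $T$ from $s$ in the lifted MDP. Put $B_0=z(s_I)$. For pMCs and the demonic relation, the soundness theorem of [14] says that $F_{\rm dem}\preceq B_0$. For the angelic relation, [14] uses a game in which an opponent chooses $v$.

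We apply the usual end-component preprocessing [11]:

- Merge $T$ into an absorbing state $\top$.
- For $\min$, merge all states from which $T$ can be surely avoided into an absorbing state $\bot$.
- For $\max$, merge all states that cannot reach $T$ into $\bot$. Collapse each remaining non-terminal maximal end component, keeping the actions that can leave it.

These steps depend only on the graph. They preserve $F$, $B_0$ and Assumption 1. From now on, every strategy reaches $\{\top,\bot\}$ almost surely. We put $S_?=S\setminus\{\top,\bot\}$ and assume $s_I\in S_?$, since otherwise $F$ is constant. Vectors on $S_?$ are extended to $S$ by zero.

## 3 The Error of Parameter Lifting

This section expresses the lifting error as an expected reward and shows that the lifted MDP approximates such rewards up to a known factor.

### 3.1 Weightings and distortion

A *weighting* assigns numbers $\omega(s,\alpha,t)\ge0$, for $s\in S_?$, which are positive exactly where $f(s,\alpha,t)\not\equiv0$. Normalising the rows yields an MDP. Let $x^{\sigma,\omega}$ be its vector of reachability probabilities under strategy $\sigma$. For $y\colon S\to\mathbb R$, define

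$$(L^\omega y)(s,\alpha)=\sum_t\omega(s,\alpha,t)\,\bigl(y(s)-y(t)\bigr).$$

For a function $c$ on state-action pairs, write $c^\sigma(s)=c(s,\sigma(s))$. Let $A^{\sigma,\omega}$ be the matrix of the map $y\mapsto(L^\omega y)^\sigma$ on $\mathbb R^{S_?}$. It is a positive diagonal matrix times $I-P$, where $P$ is the transient part of the induced chain. Hence $G^{\sigma,\omega}=(A^{\sigma,\omega})^{-1}$ exists and is non-negative. As $(L^\omega x^{\sigma,\omega})^\sigma=0$, we have

$$y-x^{\sigma,\omega}=G^{\sigma,\omega}(L^\omega y)^\sigma\qquad\text{whenever }y(\top)=1,\ y(\bot)=0.\tag{2}$$

For $\Lambda\colon S_?\to[1,\infty)$, let $\langle\Lambda\rangle$ be the maximum, over the paths of $\mathcal M$, of the product of $\Lambda_s^2$ over the *distinct* states $s\in S_?$ on the path. The next lemma adapts a classical perturbation argument [10, 24, 28].

**Lemma 1.** *Let $\omega,\omega'$ be weightings with $\Lambda_s^{-1}\omega(s,\alpha,t)\le\omega'(s,\alpha,t)\le\Lambda_s\,\omega(s,\alpha,t)$ for all $s$, $\alpha$ and $t\ne s$. Then every strategy $\sigma$ satisfies, entrywise,*

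$$G^{\sigma,\omega'}\le\langle\Lambda\rangle\,G^{\sigma,\omega}\qquad\text{and}\qquad x^{\sigma,\omega'}\le\langle\Lambda\rangle\,x^{\sigma,\omega}.$$

*Proof.* Omit $\sigma$ and the actions, and let $A[U]$ be the principal submatrix of $A^{\sigma,\omega}$ on $U$. We use two determinant identities.

By the matrix-tree theorem [5], $\det A[U]$ is the sum of $\prod_{s\in U}\omega(s,\phi(s))$ over all maps $\phi\colon U\to S$ without cycles or fixed points. By the path expansion of Cramer's rule [21],

$$G(s,t)=\sum_\pi\omega(\pi)\,\frac{\det A[S_?\setminus\pi]}{\det A[S_?]}.$$

Here $\pi$ ranges over the simple paths from $s$ to $t$, and $\omega(\pi)$ is the product of the weights on $\pi$.

Fix $\pi$, and let $U$ be the union of the strongly connected components of the induced chain that meet $\pi$. Both determinants factor over the components, and the components outside $U$ cancel. The term for $\pi$ is therefore

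$$\omega(\pi)\det A[U\setminus\pi]\,/\det A[U].$$

Its numerator is a sum of products with one weight from each row in $U\setminus\{t\}$. Its denominator is a sum of products with one weight from each row in $U$. Replacing $\omega$ by $\omega'$ thus increases the term by a factor of at most $\prod_{r\in U}\Lambda_r^2$. One path visits all of $U$, so this factor is at most $\langle\Lambda\rangle$.

Finally, $x(s)=\sum_tG(s,t)\,\omega(t,\top)$. The additional weight comes from row $t$, which the numerator does not yet use. The same bound follows. ∎

**Definition 1 (Distortion).** For $s\in S_?$, let $h$ range over the non-zero polynomials $f(s,\alpha,t)$ with $t\ne s$. Put

$$\Lambda_s=\max_{h}\max_{u,u'\in R}\frac{h[u]}{h[u']},\qquad \Lambda'_s=\max_h\max_{w}\max\left\{\frac{h[w]}{h[\bar w]},\frac{h[\bar w]}{h[w]}\right\},$$

where $w$ ranges over mixtures. The *distortion* of $R$ is $K=\langle\Lambda\rangle$. Its *non-linear distortion* is $K'=\langle\Lambda'\rangle$.

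Given $\Lambda$, the number $K$ is found by a longest-path computation on the acyclic graph of strongly connected components. The number $K'$ is needed only in the analysis.

**Lemma 2.** *For affine models, $K'=1$. For a fixed model and subregions of width $\delta$ of a fixed region $R_0$ satisfying Assumption 1, we have $K=1+O(\delta)$ and $K'=1+O(\delta^2)$.*

*Proof.* On $R_0$, each $h$ has a positive lower bound and bounded first and second derivatives. Hence $h[u]/h[u']=1+O(\delta)$. Expand each $h[v]$ around $\bar w$ and average with the weights $w_v$. The linear terms cancel, so $h[w]-h[\bar w]$ is $O(\delta^2)$, and it is zero for affine $h$. ∎

Two kinds of weightings occur below.

- A mixture $w$ gives the weighting $f[w]$. We use the superscript $w$ for it and write $F(w)=\mathrm{opt}_\sigma\,x^{\sigma,w}(s_I)$.
- A strategy of the lifted MDP selects an action $(\sigma(s),v_s)$ in each state. It gives a strategy $\sigma$ and the weighting $\omega(s,\alpha,t)=f(s,\alpha,t)[v_s]$.

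In both cases, each weight lies between the extrema of the corresponding polynomial on $R$. Lemma 1 therefore compares any two of these weightings with factor $K$.

### 3.2 Cost queries

**Definition 2 (Cost query).** A *cost* is a non-negative function $c$ on the state-action pairs of $S_?$. Give action $(\alpha,v)$ at state $s$ of the lifted MDP the reward $c(s,\alpha)/g(s,\alpha)[v]$. The *cost query* returns the vector $J(c)$ of minimal expected rewards until $\{\top,\bot\}$ is reached.

A cost query is an ordinary MDP model-checking call. A lifted strategy $(\sigma,\omega)$ collects the expected reward $G^{\sigma,\omega}c^\sigma$. The counterpart of $J(c)$ for a fixed mixture is the entrywise minimum $J^w(c)=\min_\sigma G^{\sigma,w}c^\sigma$.

**Lemma 3.** *For all costs $c$ and mixtures $w$:*

1. *$J(c)$ is the greatest $y\in\mathbb R^{S_?}$ such that $L^vy\le c$ for all vertices $v$.*
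2. *$J$ is entrywise concave in $c$.*
3. *$J(c)\le J^w(c)\le K\,J(c)$.*

*Proof.* Multiplying the Bellman inequality for action $(\alpha,v)$ by $g(s,\alpha)[v]$ gives $L^vJ(c)\le c$. Conversely, suppose $L^vy\le c$ for all $v$. Every lifted strategy then satisfies $A^{\sigma,\omega}y\le c^\sigma$, and so $y\le G^{\sigma,\omega}c^\sigma$. This proves the first claim. The second holds because each entry of $J$ is a minimum of linear functions.

For the third claim, $L^w=\sum_vw_vL^v$ gives $L^wJ(c)\le c$. Hence $J(c)\le G^{\sigma,w}c^\sigma$ for every $\sigma$. If $(\sigma,\omega)$ is an optimal lifted strategy, Lemma 1 gives

$$J^w(c)\le G^{\sigma,w}c^\sigma\le K\,G^{\sigma,\omega}c^\sigma=K\,J(c).\qquad∎$$

### 3.3 The error as an expected reward

**Definition 3 (Slack and error).** The *slack* of $(s,\alpha)$ is the multilinear polynomial

$$\beta(s,\alpha)=\chi\sum_tf(s,\alpha,t)\bigl(z(s)-z(t)\bigr).$$

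The *lifting error* at a mixture $w$ is $e(w)=\chi\,(B_0-F(w))$.

The identity in the following lemma is a form of the performance-difference identity [16].

**Lemma 4.** *Every mixture $w$ satisfies $\beta[w]\ge0$ and*

$$e(w)=J^w(\beta[w])(s_I),\qquad 0\le e(w)\le(K-1)F(w).$$

*Proof.* The Bellman equations for $z$ give $\beta[v]=\chi L^vz\ge0$ at each vertex. Hence $\beta[w]\ge0$. By (2), $\chi(z-x^{\sigma,w})=G^{\sigma,w}\beta[w]^\sigma$. Minimising over $\sigma$ at $s_I$ gives the identity and $e(w)\ge0$.

Let the lifted strategy $(\sigma,\omega)$ attain $B_0$. For $\max$, Lemma 1 gives $B_0\le Kx^{\sigma,w}(s_I)\le KF(w)$. For $\min$, it gives $F(w)\le x^{\sigma,w}(s_I)\le KB_0$, so $e(w)\le(1-1/K)F(w)$. Both cases imply the upper bound. ∎

## 4 Higher-Order Region Verification of Parametric MCs

We decompose the slack into costs, query each cost, and correct $z$ by the answers. The corrected values again have non-negative slack, so the step can be repeated.

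For $j\in\{0,\dots,k\}^d$, put $\mu_{k,j}=\prod_i\theta_i^{j_i}(1-\theta_i)^{k-j_i}$. These polynomials are non-negative on $R$. They satisfy $\mu_{1,v}=w_v$ and $\mu_{k,j}\,w_v=\mu_{k+1,j+v}$.

**Definition 4 (Iterated lifting).** Let $z_0=z$ and $c_{1,v}=\beta[v]$. Round $k\ge1$ computes

$$y_{k,j}=J(c_{k,j}),\qquad z_k=z_{k-1}-\chi\sum_j\mu_{k,j}\,y_{k,j},\qquad c_{k+1,j'}=\sum_{j+v=j'}\bigl(c_{k,j}-L^vy_{k,j}\bigr).$$

Its output is the polynomial $B_k=z_k(s_I)$.

By Lemma 3(1), every $c_{k+1,j'}$ is non-negative, so the rounds are well defined. The first $k$ rounds use at most $k(k+1)^d$ cost queries. The polynomial $B_k$ has degree at most $k$ in each parameter.

**Theorem 1.** *Consider a pMC and a region $R$ subject to Assumption 1. For all $k\ge1$ and $u\in R$, we have $F(u)\preceq B_k[u]\preceq B_{k-1}[u]$ and*

$$|B_k[u]-F(u)|\ \le\ (1-1/K)\,|B_{k-1}[u]-F(u)|\ \le\ (1-1/K)^k\,(K-1)\,F(u).$$

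*Proof.* Fix $u$. We omit the unique strategy and evaluate all polynomials at $u$. We first show that

$$\chi L^uz_{k-1}=\sum_j\mu_{k,j}\,c_{k,j}.\tag{3}$$

For $k=1$, this is (1) applied to $\beta$. If it holds for $k$, then $L^u=\sum_vw_vL^v$ and $\sum_vw_v=1$ give

$$\chi L^uz_k=\sum_j\mu_{k,j}\,(c_{k,j}-L^uy_{k,j})=\sum_{j,v}\mu_{k,j}w_v\,(c_{k,j}-L^vy_{k,j})=\sum_{j'}\mu_{k+1,j'}\,c_{k+1,j'}.$$

Now let $e_k=\chi(z_k-x^u)$. Every $z_k$ equals $1$ at $\top$ and $0$ at $\bot$. Equations (2) and (3) and Definition 4 yield

$$e_{k-1}=\sum_j\mu_{k,j}\,G^uc_{k,j},\qquad e_k=\sum_j\mu_{k,j}\,\bigl(G^uc_{k,j}-J(c_{k,j})\bigr).$$

In a pMC, $G^uc=J^u(c)$. By Lemma 3(3), each bracket lies between $0$ and $(1-1/K)\,G^uc_{k,j}$. Therefore $0\le e_k\le(1-1/K)\,e_{k-1}$. Lemma 4 gives $e_0(s_I)\le(K-1)F(u)$, which completes the proof. ∎

The choice $\mathrm{opt}=\max$ gives upper bounds, and $\mathrm{opt}=\min$ gives lower bounds. Their relative error is at most $(K-1)^{k+1}$, which is $O(\delta^{k+1})$ in the setting of Lemma 2. Since $K$ is finite, the convergence is uniform on every region that satisfies Assumption 1. Compactness of $R$ gives the following.

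**Corollary 1.** *Under Assumption 1, a pMC satisfies $\mathbb P_{<\lambda}(\lozenge T)$ on $R$ if and only if, for some $k$, the upper bound satisfies $B_k<\lambda$ throughout $R$. The analogous statement holds for $\mathbb P_{>\lambda}(\lozenge T)$ and the lower bounds.*

The final check is one polynomial inequality in the $d$ parameters, with no variables for states.

## 5 Second-Order Region Verification of Parametric MDPs

For pMDPs, the function $F$ need not be differentiable, since the optimal strategy changes within the region. Lemmas 3 and 4 nevertheless give

$$E(w)\le e(w)\le K\,E(w),\qquad\text{where }E(w)=J(\beta[w])(s_I)\text{ is concave in }w.\tag{4}$$

Let $e_{\min}$ and $e_{\max}$ be the extrema of $e(u)$ over $u\in R$. Then $F_{\rm dem}=B_0-\chi e_{\min}$ and $F_{\rm ang}=B_0-\chi e_{\max}$. We minimise $E$ for the demonic relation and maximise it for the angelic relation.

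### 5.1 Demonic strategies

A concave function of $w$ attains its minimum at a vertex. This leads to a bound that takes $2^d$ cost queries.

**Definition 5 (Demonic bound).** Let $B_{\rm dem}=B_0-\chi\min_vE(v)$.

**Example 3.** In Example 1, we have $z(s_1)=5/6$ and $z(s_2)=7/12$. The slacks are

$$\beta(s_0)=\tfrac14\left(\tfrac45-p\right),\qquad\beta(s_1)=\tfrac5{12}\left(q-\tfrac25\right),\qquad\beta(s_2)=\tfrac56\left(\tfrac7{10}-q\right).$$

The queries at $(4/5,2/5)$ and $(4/5,7/10)$ return $13/84$ and $23/336$. Setting $p=1/10$ adds $7/40$ to each. Hence $B_{\rm dem}=47/60-23/336\approx0.715$.

**Theorem 2.** *For a pMDP and a region subject to Assumption 1, we have $F_{\rm dem}\preceq B_{\rm dem}\preceq B_0$ and*

$$|B_{\rm dem}-F_{\rm dem}|\ \le\ (1-1/K)\,|B_0-F_{\rm dem}|\ \le\ (K-1)^2F_{\rm dem}.$$

*Proof.* Let $v^*$ minimise $E$ among the vertices. For $u\in R$, equation (4) and concavity give

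$$e(u)\ge E(u)\ge\sum_vw_v(u)E(v)\ge E(v^*).$$

As $v^*\in R$, equation (4) also gives $E(v^*)\ge e(v^*)/K\ge e_{\min}/K$. Thus

$$0\le\chi(B_{\rm dem}-F_{\rm dem})=e_{\min}-E(v^*)\le(1-1/K)\,e_{\min}.$$

Finally, $e_{\min}=|B_0-F_{\rm dem}|\le(K-1)F_{\rm dem}$ by Lemma 4, and $1-1/K\le K-1$. ∎

### 5.2 Angelic strategies

The game of [14] commits to one strategy for the whole region. This alone can cause a first-order error.

**Example 4.** Let one state have two actions that reach the target with probabilities $p$ and $1-p$, and otherwise fail. On $[1/2-\delta,1/2+\delta]$ with $\mathrm{opt}=\max$, we have $F_{\rm ang}=1/2$. The game yields $1/2-\delta$. The bound defined next yields $1/2-(K-1)\delta=1/2-O(\delta^2)$.

**Definition 6 (Angelic bound).** Let $E^*$ be the value of the linear program

$$\text{maximise }y(s_I)\quad\text{over }y\in\mathbb R^{S_?}\text{ and mixtures }w,\quad\text{subject to }L^vy\le\beta[w]\text{ for all }v.$$

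Let $B_{\rm ang}=B_0-\chi KE^*$.

**Theorem 3.** *For a pMDP and a region subject to Assumption 1, we have $B_{\rm ang}\preceq F_{\rm ang}$ and*

$$|B_{\rm ang}-F_{\rm ang}|\le\bigl((K-1)^2+K^2(K'-1)\bigr)F_{\rm ang}.$$

*For affine models, the right-hand side is $(K-1)^2F_{\rm ang}$, and $B_{\rm ang}$ is computable in polynomial time even if $d$ is part of the input.*

*Proof.* By Lemma 3(1), $E^*=\max_wE(w)$. Equation (4) gives $e_{\max}\le KE^*$, which is soundness.

Let $w$ attain $E^*$. Lemma 1 with $\Lambda'$ gives $|F(w)-F(\bar w)|\le(K'-1)F(\bar w)$. With $\Lambda$, it gives $F(\bar w)\le KF_{\rm ang}$. Hence

$$E^*\le e(w)\le e(\bar w)+K(K'-1)F_{\rm ang}\le e_{\max}+K(K'-1)F_{\rm ang}.$$

The error $KE^*-e_{\max}$ is therefore at most $(K-1)e_{\max}+K^2(K'-1)F_{\rm ang}$. Lemma 4 gives $e_{\max}\le(K-1)F_{\rm ang}$, which proves the estimate.

Now let the model be affine. Then $K'=1$ and $\beta[w]=\beta[\bar w]$, so the mixture in the program can be replaced by a point $u\in R$. For each $(s,\alpha)$, we can write $(L^vy)(s,\alpha)=\ell_0(y)+\sum_iv_i\ell_i(y)$ with linear forms $\ell_i$. Using fresh variables $\eta_i$, the $2^d$ constraints for this pair are equivalent to

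$$\ell_0(y)+\sum_i\eta_i\le\beta(s,\alpha)[u],\qquad\eta_i\ge0,\qquad\eta_i\ge\ell_i(y).$$

The program thus has polynomial size. The same rewriting applies to the standard program for $z$, which minimises $\chi\sum_sz(s)$ subject to $\chi L^vz\ge0$, $z(\top)=1$ and $z(\bot)=0$. Finally, the extrema of affine functions on $R$ are explicit, so $K$ is computable in polynomial time. ∎

In the setting of Lemma 2, the relative error is $O(\delta^2)$. On large regions, the game of [14] may still give the better angelic bound. Both bounds are sound, so one can use the better one.

### 5.3 Arbitrary transition functions

On small regions, local monotonicity can be dropped by passing to polar forms [27].

**Corollary 2.** *Fix a pMDP with arbitrary rational transition functions and a closed, rectangular, graph-preserving region $R_0$. On subregions of sufficiently small width $\delta$, the constructions above, applied to the polar form of the model, give sound demonic and angelic bounds with relative error $O(\delta^2)$. For pMCs, $k$ rounds give relative error $O(\delta^{k+1})$.*

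*Proof.* Write $\mathcal P=f/g$ with a common denominator that is positive on $R_0$. Let $D\ge1$ bound the degree of every $f$ in each parameter. Introduce $D$ copies of each $p_i$, and replace $p_i^j$ by the average of all products of $j$ distinct copies. This gives a multilinear polynomial $\tilde f$ that is symmetric in the copies of each parameter. It equals $f$ on the diagonal, where all copies agree. The polar form of the model has numerators $\tilde f$ and denominators $\sum_t\tilde f(s,\alpha,t)$.

For $\tilde u\in R^D$, let $u\in R$ be obtained by averaging the copies. Expand $\tilde f$ around the diagonal point given by $u$. By symmetry, the linear terms cancel, so $\tilde f[\tilde u]=f[u]+O(\delta^2)$.

For small $\delta$, every non-zero $\tilde f$ is therefore uniformly positive on $R^D$. So Assumption 1 holds, and the proof of Lemma 2 applies. By Lemma 1, the new value function satisfies $\tilde F(\tilde u)=(1+O(\delta^2))F(u)$, and it equals $F$ on the diagonal. The claims for pMDPs now follow from Theorems 2 and 3. For pMCs, restrict the polynomials of Theorem 1 to the diagonal. ∎

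## 6 Approximate Verification by Parameter Space Partitioning

We now count the regions needed for a given precision. A pMDP is *simple* [15] if its transition probabilities are non-negative rational constants, $p_i$ or $1-p_i$, and each distribution sums to one identically. Such a model satisfies Assumption 1 on every closed rational box $R\subset(0,1)^d$.

Let $n\ge1$ bound the number of distinct states with parametric transitions on any path. Let

$$W=\max_i\ln\frac{b_i(1-a_i)}{a_i(1-b_i)}$$

be the width of $R$ in the coordinates $\ln(p_i/(1-p_i))$. It is at most linear in the encoding length of $R$.

**Theorem 4.** *Let $\mathcal M$ be a simple pMDP, $R\subset(0,1)^d$ a closed rational box, and $0<\varepsilon\le1$.*

1. *Applying Theorems 2 and 3 on $\lceil3nW/\sqrt\varepsilon\,\rceil^d$ boxes gives sound bounds on $F_{\rm dem}$ and $F_{\rm ang}$ with relative error at most $\varepsilon$. For fixed $d$, this takes time $\varepsilon^{-d/2}$ times a polynomial in the encoding length of $(\mathcal M,R,\varepsilon)$.*
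2. *If $\mathcal M$ is a pMC, then $\lceil\log_2(1/\varepsilon)\rceil$ rounds in each direction on each of $\lceil3nW\rceil^d$ boxes give upper and lower bounds with relative error at most $\varepsilon$ at every point of $R$.*

*Proof.* Preprocessing does not increase $n$. Afterwards, each $f$ is a non-negative combination of $1$, the $p_i$ and the $1-p_i$. On a box of width $h$ in the logarithmic coordinates, each of these functions varies by a factor of at most $\exp(h)$. Thus $K\le\exp(2nh)$ and $K'=1$.

Use a uniform grid in these coordinates with $h\le\sqrt\varepsilon/(3n)$. Since $1/3<(\ln2)/2$, the cut points can be rounded to rationals of polynomial length while keeping $2nh\le\sqrt\varepsilon\ln2$. Then $K\le2^{\sqrt\varepsilon}\le1+\sqrt\varepsilon$.

Theorems 2 and 3 give relative error at most $\varepsilon$ on each box. Taking the appropriate extremum over the boxes preserves soundness and this error. For fixed $d$, each box requires a constant number of linear programs of polynomial size.

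For the second claim, use the grid for $\varepsilon=1$. Then $K\le2$, and the relative error after $k$ rounds is at most $2^{-k}$. ∎

## 7 Lower Bounds

The strong exponential time hypothesis (SETH) [13] states that for every $\eta>0$ there is a $k$ such that $k$-SAT with $N$ variables cannot be solved in time $O(2^{(1-\eta)N})$.

**Theorem 5.** *Assume SETH, and fix $d\ge1$ and $0<\eta<d/2$. Neither $F_{\rm dem}$ nor $F_{\rm ang}$ can be approximated to relative error $\varepsilon$ in time $\varepsilon^{-d/2+\eta}$ times a polynomial in the input length. This holds for acyclic simple pMDPs with $n=2$, $\mathrm{opt}=\max$ and $R=[1/4,3/4]^d$.*

To prove this, we store $r$ Boolean variables in the digits of each parameter. A small pMDP can read these digits with an effect on $F$ of order $4^{-r}$, up to polynomial factors.

### 7.1 Reading digits

Let $Q=2^r$ and $\xi_i=Q(2p_i-1/2)\in[0,Q]$. An *expression* is an acyclic circuit with rational data and three kinds of nodes:

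- leaves $-(\xi_i-a)^2$ with $a\in[-Q,2Q]$;
- maxima of earlier nodes;
- convex combinations of earlier nodes, plus a constant in $[0,Q^2]$.

Consider one coordinate $\xi$, a bit position $j<r$ and a bit value. For an integer $0\le c<Q$, call the interval $[c,c+1]$ *true* if bit $j$ of $c$ has that value, and *false* otherwise. The construction below is related to the dyadic approximations of the disc and the parabola in [3, 31].

**Lemma 5.** *For every $h=2^{-i}$ with $i\in\mathbb N$, one can construct expressions $X_h,Y_h$ with $O(r+i)$ nodes such that:*

- *on true intervals, $X_h=-\mathrm{dist}(\xi,h\mathbb Z)^2$ and $Y_h=-\mathrm{dist}(\xi,h/2+h\mathbb Z)^2$;*
- *on false intervals, $X_h\le-\mathrm{dist}(\xi,\mathbb Z)^2$ and $Y_h\le-h^2/4$.*

*Proof.* The *halving step* at scale $H$ maps a pair $(X,Y)$ to

$$X'=\max(X,Y),\qquad Y'=(X+Y)/2+H^2/16.$$

It has two pointwise properties.

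(a) Call the pair *exact* at scale $H$ and offset $c$ if $X=-\rho^2$ and $Y=-(H/2-\rho)^2$, where $\rho=\mathrm{dist}(\xi,c+H\mathbb Z)$. In that case, $X'=-\min(\rho,H/2-\rho)^2$ and $Y'=-(\rho-H/4)^2$. So the new pair is exact at scale $H/2$ and offset $c$.

(b) If $Y\le X-H^2/4$, then $X'=X$ and $Y'\le X'-(H/2)^2/4$.

For $c\in[0,Q]$, the pair

$$X=-(\xi-c)^2,\qquad Y=\max\bigl(-(\xi-c-Q)^2,\,-(\xi-c+Q)^2\bigr)$$

is exact at scale $2Q$ and offset $c$ on all of $[0,Q]$. By (a), $-\mathrm{dist}(\xi,c+H\mathbb Z)^2$ has an expression with $O(r)$ nodes for every power of two $1\le H\le2Q$.

Now take $H=2^j$. The true intervals form blocks of length $H$ with midpoints in $c+2H\mathbb Z$, where $c$ is $H/2$ or $3H/2$. Start from

$$X=-\mathrm{dist}(\xi,H\mathbb Z)^2,\qquad Y=-\mathrm{dist}(\xi,c+2H\mathbb Z)^2.$$

On true blocks, this pair is exact at scale $H$ and offset $0$. On false blocks, $\mathrm{dist}(\xi,c+2H\mathbb Z)=H/2+\mathrm{dist}(\xi,H\mathbb Z)$, so the hypothesis of (b) holds.

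Apply halving steps down to scale $h$. Property (a) gives the claim on true intervals. On false intervals, (b) gives $X_h=-\mathrm{dist}(\xi,H\mathbb Z)^2$ and $Y_h\le X_h-h^2/4$, which imply the claim. ∎

**Lemma 6.** *From an expression $\Phi$ of depth at most $D$, where $D\ge2$, one can construct an acyclic simple pMDP with $n=2$ whose maximal reachability probability is $1/2+\gamma\Phi$. Here $\gamma\ge1/(72DQ^2)$ is a known rational. The construction takes time polynomial in $r$, $D$ and the encoding length of $\Phi$.*

*Proof.* Insert identity nodes so that the leaves lie in layer $0$, the root lies in layer $D$, and all edges join consecutive layers. Put

$$\gamma_i=\frac{(1-1/D)^i}{18DQ^2}.$$

For a node computing $\Psi$ in layer $i$, we construct a state with value $1/2+\gamma_i\Psi$.

For a leaf $-(\xi-a)^2$ with parameter $p$, write $\xi-a=p\lambda_1+(1-p)\lambda_0$. Then $|\lambda_0|,|\lambda_1|\le3Q$. Toss a coin of bias $p$ twice. After outcomes $o,o'\in\{0,1\}$, move to $\top$ with probability $1/2-\gamma_0\lambda_o\lambda_{o'}$ and otherwise to $\bot$. The value is $1/2-\gamma_0(\xi-a)^2$.

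For an inner node in layer $i$, let $c$ be its constant, with $c=0$ for a maximum. With probability $1-1/D$, move to a child. The child is selected by an action for a maximum, and randomly for a convex combination. With probability $1/D$, stop instead, and then enter $\top$ with probability $1/2+D\gamma_ic$. If $\Psi_0$ is the maximum or combination of the children, the value is

$$(1-1/D)\left(\tfrac12+\gamma_{i-1}\Psi_0\right)+\tfrac1D\left(\tfrac12+D\gamma_ic\right)=\tfrac12+\gamma_i(\Psi_0+c).$$

All stated probabilities lie in $[0,1]$, and $\gamma=\gamma_D\ge\gamma_0/4$. ∎

*Proof (Theorem 5).* Take a $k$-CNF formula with $N$ variables and $m$ non-empty clauses, and put $r=\lceil N/d\rceil$. Assign each variable to its own pair of a coordinate and a bit position. Each closed unit cube of the grid on $[0,Q]^d$ then encodes an assignment, and every assignment occurs.

Lemma 5 provides expressions $X_h^\ell,Y_h^\ell$ for each literal $\ell$. All of them are non-positive. Let $h$ be the largest power of two with $h\le1/(2k)$. With $C$ ranging over the clauses, define

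$$\Phi_{\rm dem}=\frac1m\sum_C\max_{\ell\in C}Y_1^\ell,\qquad\Phi_{\rm ang}=\max_C\frac1{|C|}\sum_{\ell\in C}X_h^{\neg\ell}.$$

Suppose the formula is satisfiable. At the centre of a satisfying cube, each true literal has $Y_1^\ell=0$ and $X_h^{\neg\ell}\le-1/4$. Hence

$$\max\Phi_{\rm dem}=0,\qquad\min\Phi_{\rm ang}\le-1/(4k).$$

Suppose it is unsatisfiable. Every cube falsifies some clause. Throughout that cube, each literal of this clause has $Y_1^\ell\le-1/4$ and $X_h^{\neg\ell}\ge-h^2/4\ge-1/(8k)$. Hence

$$\max\Phi_{\rm dem}\le-1/(4m),\qquad\min\Phi_{\rm ang}\ge-1/(8k).$$

Apply Lemma 6 to either expression. Since $F\le1$, relative error $\varepsilon=\gamma/(17(m+k))$ suffices to distinguish the two cases. For fixed $k$, we have $1/\varepsilon\le4^r\,\mathrm{poly}(N)$. The assumed algorithm would therefore solve $k$-SAT in time

$$2^{r(d-2\eta)}\,\mathrm{poly}(N)\le2^{(1-2\eta/d)N}\,\mathrm{poly}(N).$$

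The saving in the exponent does not depend on $k$, which contradicts SETH. ∎

In particular, under SETH and for fixed $d$, no polynomial-time bound for simple pMDPs has relative error $C(K-1)^{2+\eta}$ with model-independent constants $C,\eta>0$. With the grid argument of Theorem 4, such a bound would give the exponent $d/(2+\eta)$.

### 7.2 Many parameters

The $2^d$ queries of Theorem 2 are also essentially necessary.

**Proposition 1.** *Assume SETH, and let $0<\eta<1$. No algorithm approximates $F_{\rm dem}$ for simple pMDPs to relative error $(K-1)^2$ in time $(2-\eta)^d$ times a polynomial in the input length.*

*Proof.* Given a CNF formula with $m$ clauses, use one parameter per variable. The pMDP draws a clause uniformly, and the strategy selects one of its literals. The target is then reached with probability $p_i$ or $1-p_i$, according to the sign of the literal.

Let $\mathrm{opt}=\max$ and $R=[1/2-\delta,1/2+\delta]^d$ with $\delta=1/(100m)$. The function $F$ is convex, so it is maximal at a vertex. Thus $F_{\rm dem}=1/2+\delta$ if the formula is satisfiable, and $F_{\rm dem}\le1/2+\delta-2\delta/m$ otherwise.

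Each path has at most one parametric state, so $K-1=8\delta/(1-2\delta)^2\le9\delta$. The allowed error is at most $81\delta^2<\delta/m$, which suffices to decide satisfiability. ∎

## 8 Related Work and Discussion

**Parameter lifting.** The relaxation in [14, 26] builds on Brim et al. [4]. Spel et al. [29] accelerate its refinement using monotonicity. The closest work is that of Heck et al. [12]. They extend lifting of pMCs to general regions and transition functions, and tighten it by a big-step transformation that merges transitions. That transformation can remove dependencies such as those in Example 2, but we know of no higher-order guarantee for it. Unlike our results, their method covers regions that are not graph preserving. Other recent work applies lifting to Markov automata [9] or compares rectangular relaxations of learned pMDPs [8]. These relaxations also discard dependencies between states.

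**Polynomial certificates.** The polynomials $z_k$ are parameter-dependent super- or subsolutions of the Bellman equations. Wiesemann et al. [30] use affine functions of this kind for non-rectangular robust MDPs. Mallik and Žikelić [19] synthesise parametric supermartingales from polynomial templates by SMT solving. Definition 4 constructs such certificates by MDP model checking, with a proven rate. Chi et al. [7] approximate value functions with statistical guarantees. Li et al. [17] bound the error of a gradient method using a distribution-mismatch coefficient, whose role resembles that of $K$.

**Perturbation and verified numerics.** Lemma 1 follows the tree-based estimates of Freidlin and Wentzell [10], O'Cinneide [24] and Solan [28]. Using a Bellman residual as a reward is familiar from reward shaping [23] and policy improvement [16]. Chen et al. [6] study perturbation bounds for verification. For smooth problems on small boxes, higher-order enclosures by residual correction and Taylor models are classical [18, 22]. The new step here is to evaluate the non-negative residual in the lifted MDP. This gives a contraction on every region satisfying Assumption 1, and a concave approximation of the error when strategies change.

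**Complexity.** Junges et al. [15] classify exact reachability problems for parametric models. For pMCs with fixed $d$, the solution function is computable in polynomial time [2]. Theorem 1 does not improve this classification. Its benefit is that it needs only standard MDP queries [1] and polynomials whose degree is governed by $K$ and the precision. Encoding many Boolean choices along one parabola is reminiscent of Matsui's reduction [20]. The sharp exponent in Theorem 5 comes from reading $r$ bits at precision $4^{-r}$, with only polynomial loss.

## 9 Conclusion and Future Work

Under the assumptions of parameter lifting, the lifted MDP determines its own error up to the distortion of the region. This yields bounds of every order for pMCs and of second order for pMDPs. For simple pMDPs with a fixed number of parameters, the resulting dependence on the precision is optimal under SETH.

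**Future work.** We have not implemented the constructions. On large regions, $K$ can be exponential in the number of parametric states, so the guaranteed contraction may be slow. Experiments are needed to find a good balance between further rounds and splitting. It also remains to obtain convergence rates on regions that are not graph preserving.

## References

1. C. Baier, J.-P. Katoen. *Principles of Model Checking.* MIT Press, 2008.
2. C. Baier, C. Hensel, L. Hutschenreiter, S. Junges, J.-P. Katoen, J. Klein. Parametric Markov chains: PCTL complexity and fraction-free Gaussian elimination. *Inf. Comput.* 272, 2020.
3. A. Ben-Tal, A. Nemirovski. On polyhedral approximations of the second-order cone. *Math. Oper. Res.* 26, 2001.
4. L. Brim, M. Češka, S. Dražan, D. Šafránek. Exploring parameter space of stochastic biochemical systems using quantitative model checking. CAV 2013.
5. S. Chaiken. A combinatorial proof of the all minors matrix tree theorem. *SIAM J. Algebraic Discrete Methods* 3, 1982.
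6. T. Chen, Y. Feng, D. S. Rosenblum, G. Su. Perturbation analysis in verification of discrete-time Markov chains. CONCUR 2014.
7. Z. Chi, Y. Liu, A. Turrini, L. Zhang, D. N. Jansen. PAC approximation and DIRECT optimization for parametric Markov models. arXiv:2608.02184, 2026.
8. Y. Schnitzer, A. Abate, D. Parker. Robust parameter learning for uncertain MDPs. arXiv:2605.01339, 2026.
9. K. van de Glind, M. Volk, T. Willemse. Verification of parametric Markov automata under time-bounded reachability. arXiv:2606.21444, 2026.
10. M. I. Freidlin, A. D. Wentzell. *Random Perturbations of Dynamical Systems.* Springer, 1984.
11. S. Haddad, B. Monmege. Interval iteration algorithm for MDPs and IMDPs. *Theor. Comput. Sci.* 735, 2018.
12. L. Heck, T. Quatmann, J. Spel, J.-P. Katoen, S. Junges. Generalized parameter lifting: Finer abstractions for parametric Markov chains. arXiv:2504.05965, 2025.
13. R. Impagliazzo, R. Paturi. On the complexity of $k$-SAT. *J. Comput. Syst. Sci.* 62, 2001.
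14. S. Junges, E. Ábrahám, C. Hensel, N. Jansen, J.-P. Katoen, T. Quatmann, M. Volk. Parameter synthesis for Markov models: Covering the parameter space. *Formal Methods Syst. Des.*, 2024. arXiv:1903.07993.
15. S. Junges, J.-P. Katoen, G. A. Pérez, T. Winkler. The complexity of reachability in parametric Markov decision processes. *J. Comput. Syst. Sci.* 119, 2021.
16. S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. ICML 2002.
17. M. Li, D. Kuhn, T. Sutter. Policy gradient algorithms for robust MDPs with non-rectangular uncertainty sets. arXiv:2305.19004.
18. K. Makino, M. Berz. Taylor models and other validated functional inclusion methods. *Int. J. Pure Appl. Math.* 4, 2003.
19. K. Mallik, Đ. Žikelić. Supermartingale certificates for parametric MDPs. arXiv:2609.12715, 2026.
20. T. Matsui. NP-hardness of linear multiplicative programming and related problems. *J. Global Optim.* 9, 1996.
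21. J. S. Maybee, D. D. Olesky, P. van den Driessche, G. Wiener. Matrices, digraphs, and determinants. *SIAM J. Matrix Anal. Appl.* 10, 1989.
22. A. Neumaier. *Interval Methods for Systems of Equations.* Cambridge University Press, 1990.
23. A. Y. Ng, D. Harada, S. Russell. Policy invariance under reward transformations: Theory and application to reward shaping. ICML 1999.
24. C. A. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. *Numer. Math.* 65, 1993.
25. M. L. Puterman. *Markov Decision Processes.* Wiley, 1994.
26. T. Quatmann, C. Dehnert, N. Jansen, S. Junges, J.-P. Katoen. Parameter synthesis for Markov models: Faster than ever. ATVA 2016.
27. L. Ramshaw. Blossoms are polar forms. *Comput. Aided Geom. Des.* 6, 1989.
28. E. Solan. Continuity of the value of competitive Markov decision processes. *J. Theor. Probab.* 16, 2003.
29. J. Spel, S. Junges, J.-P. Katoen. Finding provably optimal Markov chains. TACAS 2021.
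30. W. Wiesemann, D. Kuhn, B. Rustem. Robust Markov decision processes. *Math. Oper. Res.* 38, 2013.
31. D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks* 94, 2017.
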